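# Refuting stochastic blockmodels of a smooth graphon: A sharp threshold and sphere packing

Claude

*Autonomous unpublished manuscript*

## Abstract

A network generated by a smooth graphon has no blocks, yet the hypothesis that it is a blockmodel cannot be refuted once enough blocks are allowed. We determine how many are enough. We observe one undirected graph with $n$ vertices, $d$-dimensional latent labels and degrees of order $D=n^\beta$, where $0<\beta\le1$ and $\beta<4/(3d)$. The graphon $w$ is infinitely differentiable, takes values in $(0,1)$, and has distinct slices and nonsingular Fisher information. We prove that there is a sharp threshold at

$$K^*=c_d\,\mathrm{Vol}(w)\left(\frac{(1-\beta d/4)\,D\log n}{4\pi^2}\right)^{d/2}$$

blocks, where $\mathrm{Vol}(w)$ is the Fisher volume of the set of slices. Below the threshold, a polynomial-time test that is given only $d$ and $\beta$ rejects with probability tending to one, and its level tends to zero uniformly over all blockmodels of that size. Above the threshold, no test has asymptotic power greater than its level. The constant $c_d$ is the least density of nodes in a positive cubature rule for band-limited functions. For $d=1,8,24$ we show that it is determined by the densest sphere packing.

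## 1 Introduction

Stochastic blockmodels are used both to describe communities and to approximate networks that have none. Airoldi, Costa and Chan (2013) developed the second use. Their stochastic blockmodel approximation (SBA) groups vertices with similar graphon slices, and it is consistent when the number of blocks grows suitably. This raises a question about the approximation itself: up to how many blocks can the data show that it is only an approximation?

We use the usual sampling model. Labels $u_1,\dots,u_n$ are independent and uniform on $\mathcal X=[0,1]^d$. Given the labels, the edges of an undirected graph $G$ are independent, with

$$\Pr(G[i,j]=1\mid u_i,u_j)=\rho\,w(u_i,u_j),\qquad \rho=n^{\beta-1}. \tag{1}$$

Write $\mathbb P_w$ for the law of $G$. Let $\mathcal B_K$ be the set of laws with independent edges whose probabilities $P_{ij}$ depend only on $(z_i,z_j)$, for some $z\in\{1,\dots,K\}^n$. Block sizes and connection probabilities are unrestricted.

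The problem is to find the largest $K$ for which a test that is valid on all of $\mathcal B_K$ can reject under $\mathbb P_w$. We solve it, including the leading constant, for the smooth graphons described in Section 2.1. For a dense graph with labels in $[0,1]$ the answer is

$$\frac{\sqrt3}{4\pi}\,\sqrt{n\log n}\;\int_0^1\left(\int_0^1\frac{(\partial_xw)^2}{w(1-w)}\,dy\right)^{1/2}dx .$$

Earlier work chooses the number of blocks by other criteria. SBA uses $o((n/\log n)^{1/4})$ blocks. Balancing squared error for dense Lipschitz graphons leads to order $\sqrt n$ (Olhede and Wolfe, 2014; Gao et al., 2015), and description length gives a limit of the same order (Peixoto, 2013). Goodness-of-fit tests (Bickel and Sarkar, 2016; Lei, 2016; Hu et al., 2021; Jin et al., 2025) are calibrated under conditions on the blockmodel, typically ones that allow its labels to be recovered. At our threshold, neighboring blocks are about $1/\sqrt{\log n}$ standard errors apart, so our test works without recovering labels.

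The closest results concern ordinary mixtures. Donoho (1988) studied lower confidence bounds for the number of components. Ma, Wu and Yang (2024) found, up to constants, how many components approximate a univariate Gaussian mixture, using trigonometric moments. In our problem the geometry must be learned from the graph, each edge involves two latent labels, and the null hypothesis is composite.

Two ingredients of our test come from the SBA paper. One is its greedy choice of pivots. The other is its estimate of the squared norm of a slice from two independent graphs. We observe one graph, but under the null hypothesis any two vertices of the same block are independent replicates.

## 2 Refuting a blockmodel: Procedure

This section constructs a lower confidence bound $\widehat K$ for the number of blocks. The test rejects $\mathcal B_K$ when $\widehat K>K$.

### 2.1 Assumptions on graphons

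Throughout, $d$ and $\beta$ are fixed, with $0<\beta\le1$ and $\beta<4/(3d)$. Put

$$D=n^\beta,\qquad M=D^{d/2},\qquad T=n^2/M,\qquad \Lambda=\tfrac12\log T=(1-\beta d/4)\log n .$$

The second condition on $\beta$ says that $M\le n^{2/3-c}$ for some $c>0$. The edges of a vertex with label $x$ carry Fisher information about $D\,I(x)$, where

$$I(x)=\int_{\mathcal X}\frac{\nabla_xw\,\nabla_xw^\top}{w(1-\rho w)}(x,y)\,dy .$$

**Definition 1.** A symmetric function $w:\mathcal X^2\to(0,1)$ is *regular* if it is $C^\infty$ up to the boundary, its slices $w(x,\cdot)$ are distinct, and $I(x)$ is nonsingular for every $x$. We set

$$\mathrm{Vol}(w)=\int_{\mathcal X}\sqrt{\det I(x)}\,dx,\qquad \mathcal V_n(w)=\mathrm{Vol}(w)\left(\frac{D\Lambda}{4\pi^2}\right)^{d/2}.$$

We write $\widehat\nu(\xi)=\int e^{-2\pi\mathrm i\langle\xi,t\rangle}\nu(dt)$. The notation $\widetilde O$ hides powers of $\log n$, and "whp" means with probability tending to one. Unnamed positive constants $c,C$ may change from line to line.

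### 2.2 Counting blocks by collisions

If there are few blocks, many pairs of vertices have identical slices. Noise hides the high frequencies of the distribution of slices, so these collisions must be detected from low frequencies.

**Definition 2.** A *certificate* is a continuous function $f\ge0$ on $\mathbb R^d$, positive at $0$ and zero for $|\xi|\ge1$, such that

$$\int f(\xi)\,|\widehat\nu(\xi)|^2\,d\xi\ \ge\ 1/k \tag{2}$$

for every $k$ and every probability measure $\nu$ supported on at most $k$ points.

For $d=1$, an example is $f(\xi)=(1-|\xi|)_+$, because $\widehat f\ge0$ and $\widehat f(0)=1$. If $\nu$ is instead uniform on a large cube of volume $v$, the left side of (2) is about $f(0)/v$. A good certificate therefore has small $f(0)$.

### 2.3 Grouping the vertices

Fix disjoint vertex sets $V_0,V_1,V_2,V_3$ of size $m=\lfloor n/\log n\rfloor$, and let $J$ be the remaining vertices. Set

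$$\delta=\frac{\log^2n}{\sqrt D},\quad \Delta=\delta\log n,\quad \eta=D^{-1/(d+3)},\quad \tau=(\log n)^{-1/2},\quad \Omega^2=(1-\tau)\Lambda .$$

**Profiles.** Let $H$ be a best rank-$\lceil\log n\rceil$ approximation of $G[V_1,V_0]/\rho$ in Frobenius norm, with entries then clipped to $[0,1]$ (compare Chatterjee, 2015). For $i\in V_2\cup V_3$ put $y_i=(\rho m)^{-1}H\,G[V_0,i]$. Distances between profiles are a version of the similarity distance of Lovász and Szegedy (2010).

**Windows.** Greedily choose a maximal sequence of *pivots* $b\in V_2$ whose profiles are more than $\Delta$ apart in the supremum norm. As in Călinescu et al. (2005), draw a random radius $r$, here uniform on $[2\Delta,3\Delta]$. Define

$$W_b=\{i\in V_3:\ \|y_i-y_b\|_\infty\le r-\delta,\ \ \|y_i-y_{b'}\|_\infty>r+\delta\text{ for all earlier pivots }b'\},$$

and let $m_b=|W_b|$. Vertices in different windows have profiles more than $2\delta$ apart.

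**Local coordinates.** For $i\in V_2$ and $j\in J$, let $p_{ij}$ be the average of $G[i',j]$ over those $i'\in V_2$ with $\|y_{i'}-y_i\|_\infty\le D^{-1/(d+2)}$. For a pivot $b$, define

$$v_{bi}=\left(\frac{p_{ij}-p_{bj}}{\sqrt{p_{bj}(1-p_{bj})}}\right)_{j\in J},\qquad N_b=\left\{i\in V_2:|v_{bi}|\le\frac{\sqrt D}{\log n}\right\},\qquad \lambda_b=\frac{\omega_d\,m}{|N_b|\log^dn},$$

where $\omega_d$ is the volume of the unit ball. Let the columns of $E_b$ be the top $d$ right singular vectors of the matrix with rows $v_{bi}$, $i\in N_b$. Let $a_{bj}\in\mathbb R^d$ be the $j$th row of $E_b$ divided by $\sqrt{p_{bj}(1-p_{bj})}$.

### 2.4 Main algorithm

For $i,i'\in W_b$, put $X_{ij}=G[i,j]-p_{bj}$ and

$$Z_i(\xi)=\prod_{j\in J}\big(1+\mathrm i\Omega\langle\xi,a_{bj}\rangle X_{ij}\big),\qquad \Gamma_{ii'}=\sum_{j\in J}a_{bj}a_{bj}^\top X_{ij}X_{i'j}.$$

The product $Z_i$ estimates a Fourier character of the noiseless position of vertex $i$. The matrix $\Gamma_{ii'}$ is a weighted form of the two-graph statistic of SBA. Finally, let

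$$S=\sum_b\lambda_bm_b,\qquad U=\sum_b\lambda_b^2\int f(\xi)\sum_{i\ne i'\in W_b}Z_i(\xi)\overline{Z_{i'}(\xi)}\,d\xi .$$

**Algorithm 1 (lower confidence bound for the number of blocks).**

*Input:* $G$, $d$, $\beta$ and a certificate $f$.

1. Compute the quantities above. Return $\widehat K=1$ if one is undefined or one of these checks fails.
   - (C1) Every vertex of $V_3$ has at most $2\rho m$ neighbors in $V_0$.
   - (C2) $S\ge m/\log n$, and for all $b,j$ we have $|a_{bj}|\le\log n/\sqrt D$, $\lambda_b\le\log n$ and $m_b\le m\Delta^d\log n$.
   - (C3) $\|\Gamma_{ii'}-\mathbf 1\{i=i'\}\mathrm{Id}\|\le\eta$ whenever $i,i'$ lie in the same window.
2. Otherwise return $\widehat K=\min\{(1-\tau)S^2/U_+,\ M\log^dn\}$, with $1/0=\infty$.

The integrands are $f$ times polynomials of degree at most $2n$ in $d$ variables. Given the moments of the fixed function $f$, the algorithm takes polynomially many arithmetic operations.

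## 3 Refuting a blockmodel: Theory

We first analyze $\widehat K$, then bound the power of every test, and finally show that the two bounds meet. Proofs that are only outlined here are given in full in the appendices.

### 3.1 Validity and power of $\widehat K$

**Theorem 1.** For every certificate,
$$\sup_{K\ge1}\ \sup_{\mathbb P\in\mathcal B_K}\mathbb P(\widehat K>K)\to0 .$$

**Theorem 2.** For every certificate $f$ and every regular $w$, under $\mathbb P_w$,
$$\widehat K\ge(1-o_P(1))\,\mathcal V_n(w)/f(0).$$

*Outline.* Under a blockmodel each block meets at most one window, and (2) shows that the mean of $U$ is at least about $S^2/K$. Under $\mathbb P_w$, Plancherel's identity bounds this mean by about $f(0)S^2/\mathcal V_n(w)$. Near the threshold both are of order $T$, up to logarithms. The standard deviation of $U$ is about $\sqrt T e^{\Omega^2}$, which permits frequencies up to $\Omega^2\approx\frac12\log T$.

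### 3.2 Blockmodels that cannot be refuted

**Definition 3.** A *cubature rule* is a positive measure $\nu$ on $\mathbb R^d$ such that $\int\phi\,d\nu=\int\phi\,dt$ for every Schwartz function $\phi$ whose Fourier transform has compact support in the open unit ball. Let $N(R)$ be the least number of support points that a cubature rule can have in $(0,R)^d$, and set

$$c_d=\sup_{R>0}N(R)/R^d .$$

Let $\mathcal L$ be a lattice whose nonzero vectors have length at least one. By Poisson summation, equal masses on its dual lattice form a cubature rule. Averaging over translates gives

$$c_d\le\mathrm{covol}(\mathcal L). \tag{3}$$

This link between lattice sampling and packing is classical (Petersen and Middleton, 1962). Point patterns with such a spectral gap are called stealthy in physics (Torquato et al., 2015).

**Theorem 3.** Let $w$ be regular, let $c>c_d$, and let $K\ge c\,\mathcal V_n(w)$. There is a mixture of blockmodels, each with at most $K$ blocks and independent identically distributed labels, whose total variation distance from $\mathbb P_w$ tends to zero.

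*Outline.* We replace the label distribution by a rescaled cubature rule, shifted independently in about $M$ small cells. A contour shift, as in the analysis of the trapezoidal rule (Trefethen and Weideman, 2014), shows that one vertex carries $\chi^2$-information about $e^{-\Omega^2}$ on the change. The random shifts cancel the first-order effect. The second-moment method (Ingster and Suslina, 2003) then leaves only the roughly $T$ pairs of vertices that share a cell, for a total of $Te^{-2\Omega^2}$.

### 3.3 The threshold and its constant

The following duality lemma closes the gap between Theorems 2 and 3.

**Lemma 1.** If $0<c<c_d$, there is a certificate with $f(0)\le1/c$.

The next result evaluates $c_d$. Its lower bound is the linear programming argument of Cohn and Elkies (2003), used in the direction familiar for spherical designs (Delsarte et al., 1977).

**Theorem 4.** For every $d$ we have $0<c_d<\infty$. Moreover,
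$$c_1=1,\qquad c_8=2^{-4},\qquad c_{24}=2^{-24}.$$

*Proof.* Let $F$ be continuous and integrable, with $F\le0$ for $|\xi|\ge1$, $\widehat F\ge0$ and $\widehat F(0)>0$. If $\nu$ has masses $\pi_1,\dots,\pi_k$ at $t_1,\dots,t_k$, then

$$\int F_+|\widehat\nu|^2\ge\int F|\widehat\nu|^2=\sum_{a,b}\pi_a\pi_b\widehat F(t_a-t_b)\ge\widehat F(0)/k .$$

So $F_+/\widehat F(0)$ is a certificate. The graphon $\frac14+\langle x,y\rangle/(2d)$ is regular. Applied to it, Theorems 1 and 2 would contradict Theorem 3 unless

$$c_d\ge\widehat F(0)/F(0). \tag{4}$$

Take $F$ to be the self-convolution of the indicator of the ball of radius $1/2$. This gives $c_d>0$ and $c_1\ge1$.

Viazovska (2017), for $d=8$, and Cohn et al. (2017), for $d=24$, constructed Schwartz functions $g$ with $g(0)=\widehat g(0)=1$ and $\widehat g\ge0$. They satisfy $g(\xi)\le0$ for $|\xi|\ge\sqrt2$ and for $|\xi|\ge2$, respectively. After rescaling, (4) gives $c_8\ge2^{-4}$ and $c_{24}\ge2^{-24}$. The upper bounds follow from (3), using $\mathbb Z^d$, $E_8/\sqrt2$ and one half of the Leech lattice. ∎

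In the same way, the numerical bounds of Cohn and Elkies and the hexagonal and face-centered cubic lattices give $0.8659\le c_2\le0.8661$ and $0.671\le c_3\le0.708$.

**Theorem 5 (sharp threshold).** Let $0<\beta\le1$, $\beta<4/(3d)$ and $0<\epsilon<1$. For regular $w$, put $K^*=c_d\mathcal V_n(w)$.

1. There is a certificate, depending only on $d$ and $\epsilon$, for which the test $\{\widehat K>K\}$ has level $o(1)$ on $\mathcal B_K$, uniformly in $K$. For every regular $w$, its power tends to one if $K\le(1-\epsilon)K^*$.
2. If $w$ is regular and $K\ge(1+\epsilon)K^*$, every test of level $\alpha$ on $\mathcal B_K$ has power at most $\alpha+o(1)$ under $\mathbb P_w$.

*Proof.* Part 1 combines Theorems 1 and 2 with Lemma 1. For part 2, a level-$\alpha$ test rejects with probability at most $\alpha$ under the mixture of Theorem 3. ∎

## 4 Examples

**Degree heterogeneity alone.** Let $d=1$, $\beta<1$ and $w(x,y)=g(x)g(y)$, where $g:[0,1]\to(0,1)$ is smooth and $g'>0$. Then $I(x)\sim(\int g)\,g'(x)^2/g(x)$. If $D_{\min}$ and $D_{\max}$ are the extreme expected degrees, then

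$$K^*\sim\frac1\pi\left(\sqrt{D_{\max}}-\sqrt{D_{\min}}\right)\sqrt{(1-\beta/4)\log n}.$$

This many blocks can be certified in a network whose only structure is unequal degrees.

**Dense histograms.** For $d=\beta=1$, Theorem 5 gives the formula in the introduction. The $O(\sqrt n)$ blocks that suffice for optimal squared error are too few to be accepted as a model of a regular graphon.

**Eight latent dimensions.** For $d=8$ and $\beta<1/6$,

$$K^*=\frac{\mathrm{Vol}(w)}{16}\left(\frac{(1-2\beta)D\log n}{4\pi^2}\right)^4 .$$

## 5 Concluding remarks

For regular graphons, the number of blocks that can be refuted has a sharp threshold, and a polynomial-time test reaches it. The threshold depends on the graphon only through the volume of its slices.

The results are asymptotic, and we have not evaluated the procedure numerically. They do not cover the whole piecewise Lipschitz class of the SBA paper, or probabilities that reach $0$ or $1$. The value $4/(3d)$ in the condition on $\beta$ comes from blocks that place a single vertex in a window, and we do not know whether it is necessary. We have evaluated $c_d$ exactly only for $d=1,8,24$.

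## A Proofs for Section 3.1

Let $\mathcal F$ be generated by the labels, the radius $r$, and all edges except those between $V_3$ and $J$. It determines the windows, the coordinates, (C1) and (C2). Given $\mathcal F$, the remaining edges are independent with means $P_{ij}$. For $i\in W_b$, put $\bar X_{ij}=P_{ij}-p_{bj}$ and

$$t_i=\sum_ja_{bj}\bar X_{ij},\quad s_i=\Big\|\sum_ja_{bj}a_{bj}^\top\bar X_{ij}^2\Big\|,\quad \Sigma_i=\mathbb E[\Gamma_{ii}\mid\mathcal F],\quad \mu_i=\mathbb E[Z_i\mid\mathcal F].$$

Also put $B=2e^{\Omega^2}\le2\sqrt T$, and

$$\mathcal E_b=\int f\,\Big|\sum_{i\in W_b}\mu_i\Big|^2,\qquad \mathcal E=\sum_b\lambda_b^2\mathcal E_b .$$

**Lemma 2.** Suppose that (C2) holds and that $\|\Sigma_i\|\le1+2\eta$ for every vertex in a window. Conditionally on $\mathcal F$, for large $n$ and $|\xi|\le1$:

(a) $\mathbb E|Z_i(\xi)|^2\le B$. If $s_i\le2\eta$, then $|\mu_i(\xi)-e^{\mathrm i\Omega\langle\xi,t_i\rangle}|\le2\Omega^2\eta$.

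(b) $\mathbb EU=\mathcal E-\sum_b\lambda_b^2\sum_{i\in W_b}\int f|\mu_i|^2$, and $\mathrm{Var}\,U=\widetilde O(e^{-2\tau\Lambda}T^2+M^{-1/2}T\mathcal E)$.

*Proof.* By independence,

$$\mathbb E|Z_i|^2=\prod_j\big(1+\Omega^2\langle\xi,a_{bj}\rangle^2\,\mathbb EX_{ij}^2\big)\le e^{\Omega^2(1+2\eta)}\le B,$$

and $\mu_i=\prod_j(1+\mathrm i\Omega\langle\xi,a_{bj}\rangle\bar X_{ij})$. The inequality $|\log(1+\mathrm ix)-\mathrm ix|\le x^2/2$, valid for real $x$, completes (a).

The formula for the mean also follows from independence. Split $\sum_{i\ne i'}Z_i\overline{Z_{i'}}$ into its mean and its linear and quadratic parts in the variables $Z_i-\mu_i$. The two parts are uncorrelated, so the variance is at most

$$2m_b^2B^2+8m_bB\Big(\Big|\sum_i\mu_i\Big|^2+B\Big).$$

Apply Cauchy–Schwarz in $\xi$ and sum over the conditionally independent windows. By (C2), $m_b=\widetilde O(n/M)$ and $\sum_bm_b^2=\widetilde O(T)$. Since $B^2=4Te^{-2\tau\Lambda}$, this gives (b). ∎

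Note that $e^{-\tau\Lambda}$ decays faster than every power of $1/\log n$.

**Proof of Theorem 1.** We may assume $K\le M\log^dn$. All estimates below are uniform over $\mathcal B_K$.

*Each block meets at most one window.* If some $i\in V_3$ has $\sum_{j\in V_0}P_{ij}>3\rho m$, then (C1) fails whp. Otherwise, Bernstein's inequality and $\delta^2\rho m\asymp\log^3n$ show that whp $\|y_i-\mathbb E[y_i\mid H]\|_\infty\le\delta$ for all $i\in V_3$. The conditional mean depends only on the block of $i$, which proves the claim.

Condition on $\mathcal F$, and assume this event and (C2). Let $K_b$ be the number of blocks meeting $W_b$, so that $\sum_bK_b\le K$. Call a vertex *single* if no other vertex of its window has the same block. If $W_b$ has $l_b$ single vertices, then $\sum_bl_b\le K$.

*The role of (C3).* Let $a_*=\max|a_{bj}|$, so that $a_*/\eta\to0$. Suppose $\xi^\top\Sigma_i\xi=v>1+2\eta$ for some $i$ and some unit vector $\xi$. The variable $\xi^\top\Gamma_{ii}\xi$ has mean $v$ and variance at most $a_*^2v$. By Chebyshev's inequality (C3) then fails whp. We may therefore assume the hypothesis of Lemma 2.

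Next let $i\ne i'$ share a window and a block. For a suitable unit $\xi$, the variable $\xi^\top\Gamma_{ii'}\xi$ has mean $s_i$ and variance at most $2a_*^2$. So we may also assume $s_i\le2\eta$ for every vertex that is not single.

*A lower bound on $\mathcal E$.* The positions $t_i$, $i\in W_b$, take at most $K_b$ values. By (2), Lemma 2(a) and the triangle inequality in $L^2(f)$,

$$m_b\le\sqrt{K_b}\,\big(\sqrt{\mathcal E_b}+e_b\big),\qquad e_b=C\big(\Omega^2\eta\,m_b+\sqrt B\,l_b\big).$$

The condition $\beta<4/(3d)$ gives, for some $c_1>0$,

$$\sum_b\lambda_be_b=\widetilde O\big(n\eta+n^{1/2}M^{3/4}\big)\le n^{1-c_1}.$$

At most $Kn^{-c_1}$ windows have $K_b>n^{c_1}$, and they contribute $\widetilde O(n^{1-c_1})$ to $S$. Cauchy–Schwarz over the other windows yields

$$S\le\sqrt{K\mathcal E}+\widetilde O(n^{1-c_1/2}).$$

Since $S\ge m/\log n$, it follows that $\mathcal E\ge(1-n^{-c})S^2/K\ge T/\log^Cn$.

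*Conclusion.* The term subtracted from $\mathcal E$ in Lemma 2(b) is $\widetilde O(n+KB)=\widetilde O(n\sqrt M)\le n^{-c}T$. Chebyshev's inequality gives $U\ge(1-\tau/2)\mathcal E\ge(1-\tau)S^2/K$ whp. Hence $\widehat K\le K$. ∎

**Lemma 3.** Let $w$ be regular. Under $\mathbb P_w$ the following hold whp, uniformly in all indices.

(a) The map $Y(x)=m^{-1}H\,(w(x,u_j))_{j\in V_0}$ satisfies $c|x-x'|\le\|Y(x)-Y(x')\|_\infty\le C|x-x'|$. Given $H$ and the labels, each $i\in V_2\cup V_3$ has $\|y_i-Y(u_i)\|_\infty\le\delta$ with probability at least $1-n^{-10}$.

(b) $p_{ij}=\rho w(u_i,u_j)+\widetilde O(\rho D^{-1/(d+2)})$.

(c) $\lambda_b\asymp1$. Unless $u_b$ is within $C/\log n$ of $\partial\mathcal X$, $\lambda_b=(1+o(1))\sqrt{\det I(u_b)}$.

(d) $|a_{bj}|\le C/\sqrt D$. For $|x-u_b|\le1/\log n$, the map
$$t_b(x)=\sum_ja_{bj}\big(\rho w(x,u_j)-p_{bj}\big)$$
has derivative $\sqrt D\,(O_bI(u_b)^{1/2}+o(1))$, where $O_b$ is orthogonal and does not depend on $x$.

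*Proof.* (a) Let $\mathcal D$ be the closure in $C(\mathcal X)$ of the functions $(w(x,\cdot)-w(x',\cdot))/|x-x'|$. It is compact and consists of these functions and the unit directional derivatives. By regularity it does not contain zero.

Every $g\in\mathcal D$ lies in the closed span of the slices, so it is not orthogonal to all of them. By compactness, $\|g\|_2$ and $\|\int w(\cdot,y)g(y)dy\|_2$ are bounded below on $\mathcal D$. Weak convergence of the empirical label distributions gives the same bounds for the empirical versions.

Let $H_0=(w(u_k,u_j))_{k\in V_1,j\in V_0}$ and $q=\lceil\log n\rceil$. For any matrix $H_1$ of rank at most $q$, optimality of the truncation gives

$$\|H-H_0\|_F\le\|H_1-H_0\|_F+2\sqrt{2q}\,\|G[V_1,V_0]/\rho-H_0\| .$$

A step-function approximation makes the first term $o(m)$. The matrix Bernstein inequality makes the second $\widetilde O(m/\sqrt D)$. So the lower Lipschitz bound passes from $H_0$ to $H$. The upper bound holds because $0\le H\le1$, and the bound on $y_i$ is Bernstein's inequality.

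(b) Whp, every ball of radius $h\in[\delta,1]$ centered in $\mathcal X$ contains $\asymp mh^d$ labels from each of $V_2$ and $V_3$, because $m\delta^d\ge n^c$. Take $h=D^{-1/(d+2)}$. By (a), $p_{ij}$ averages at least $cmh^d$ vertices, all with labels within $Ch$ of $u_i$. They are selected without using edges to $J$. The bias is $O(\rho h)$, and Bernstein's inequality bounds the noise by $\widetilde O(\sqrt{\rho/(mh^d)})=\widetilde O(\rho h)$.

(c) Let $\mathcal J_b$ have rows $\rho\nabla_xw(u_b,u_j)^\top/\sqrt{p_{bj}(1-p_{bj})}$, $j\in J$. Then $\mathcal J_b^\top\mathcal J_b=D(I(u_b)+o(1))$. By (b) and the lower bound on $\mathcal D$, every $i\in N_b$ has $|u_i-u_b|\le C/\log n$. For all labels in that range, Taylor's formula gives

$$v_{bi}=\mathcal J_b(u_i-u_b)+o(\sqrt D/\log n). \tag{5}$$

So $N_b$ lies between the two sets $\{i\in V_2:(u_i-u_b)^\top I(u_b)(u_i-u_b)\le(1\pm o(1))/\log^2n\}$. Empirical measures of ellipsoids have uniform error $\widetilde O(n^{-1/2})$, and (c) follows.

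(d) By (5), the matrix with rows $v_{bi}$ is a rank-$d$ matrix with nonzero singular values $\asymp\sqrt{|N_b|D}/\log n$, plus a perturbation of smaller order. Hence $E_bE_b^\top$ is within $o(1)$ of the projection on the range of $\mathcal J_b$. The entries of $v_{bi}$ are $O(\sqrt\rho/\log n)$, so the singular vector equation bounds the entries of $E_b$ by $C/\sqrt n$. This bounds $a_{bj}$. The derivative of $t_b$ is $E_b^\top\mathcal J_b+O(\sqrt D|x-u_b|)$, and polar decomposition finishes the proof. ∎

**Proof of Theorem 2.** Condition on $r$ and on everything not involving $V_3$. The vertices of $V_3$ are then independent and identically distributed. By Lemma 3(a), whp every $i\in W_b$ has $|u_i-u_b|\le C\Delta$. Define

$$\pi_b(x)=\Pr(i\in W_b\mid u_i=x)\,\mathbf 1\{|x-u_b|\le C\Delta\},$$

so that $\sum_b\pi_b\le1$.

*The windows cover almost everything.* Call $x$ *padded* if it is at distance at least $D^{-1/2}$ from $\partial\mathcal X$ and $\big|\|Y(x)-y_b\|_\infty-r\big|>3\delta$ for all pivots $b$. Pivot labels are $c\Delta$-separated, so only $O(1)$ pivot profiles lie within $4\Delta$ of $Y(x)$. Averaging over $r$ shows that the unpadded points have measure $O_P(\delta/\Delta)=o_P(1)$.

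Every $Y(x)$ is within $\Delta+O(\delta)$ of a pivot profile. For padded $x$, let $b(x)$ be the first pivot with $\|Y(x)-y_b\|_\infty<r$. Then

$$\pi_{b(x)}(x')=1-o(1)\quad\text{whenever }|x'-x|\le D^{-1/2}. \tag{6}$$

Together with Lemma 3(c), this gives $S=(1+o_P(1))\,m\,\mathrm{Vol}(w)$.

*The checks pass.* (C1) follows from $w<1$. (C2) follows from Lemma 3, the ball counts and the value of $S$. For (C3), note that $\sum_jp_{bj}(1-p_{bj})a_{bj}a_{bj}^\top=\mathrm{Id}$ and $\bar X_{ij}=\widetilde O(\rho D^{-1/(d+2)})$. Thus $\mathbb E[\Gamma_{ii'}\mid\mathcal F]=\mathbf 1\{i=i'\}\mathrm{Id}+o(\eta)$ and $s_i=o(\eta)$. By Bernstein's inequality, all fluctuations of $\Gamma_{ii'}$ are $\widetilde O(D^{-1/2})=o(\eta)$. In particular, Lemma 2(a) applies in full to every vertex in a window.

*An upper bound on $\mathcal E$.* Use the Hilbert norm $\|(h_b)\|_*^2=\sum_b\lambda_b^2\int f|h_b|^2$. Replacing each $\mu_i$ by $e^{\mathrm i\Omega\langle\xi,t_b(u_i)\rangle}$ changes $\sqrt{\mathcal E}$ by $\widetilde O(\eta\sqrt T)$. What remains is the norm of a sum of $m$ independent bounded vectors, and this sum is within $O_P(\sqrt m)$ of its mean. Therefore

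$$\sqrt{\mathcal E}\le m\,\Big\|\Big(\int\varrho_b(t)e^{\mathrm i\Omega\langle\xi,t\rangle}dt\Big)_b\Big\|_*+O_P(n^{-c}\sqrt T), \tag{7}$$

where $\varrho_b$ is the density of the image of $\pi_b(x)dx$ under $t_b$. By Lemma 3(d), $t_b$ is injective near $u_b$ and

$$\varrho_b(t_b(x))=\frac{(1+o(1))\,\pi_b(x)}{M\sqrt{\det I(u_b)}}.$$

It follows that $\sum_b\lambda_b^2\|\varrho_b\|_2^2\le(1+o(1))\mathrm{Vol}(w)/M$.

For $|h|\le1/\Omega$ we have

$$\|\varrho_b-\varrho_b(\cdot+h)\|_2^2=2\int\pi_b(x)\big[\varrho_b(t_b(x))-\varrho_b(t_b(x)+h)\big]dx .$$

If $x$ is padded and $b=b(x)$, then $t_b(x)+h=t_b(x')$ for some $|x'-x|\le D^{-1/2}$. By (6) the bracket is then $o(1/M)$. All other pairs $(x,b)$ have total $\pi$-mass $o_P(1)$, and the bracket is always $O(1/M)$. So these squared norms sum to $o_P(1/M)$.

For each $\epsilon>0$, continuity gives $f(\xi)\le f(0)+\epsilon+C_\epsilon\sum_{k=1}^d|1-e^{\mathrm i\xi_k}|^2$ on $\mathbb R^d$. Insert this in (7) and apply Plancherel's identity:

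$$\mathcal E\le\big(f(0)+\epsilon+o_P(1)\big)\,m^2\left(\frac{2\pi}{\Omega}\right)^d\frac{\mathrm{Vol}(w)}{M}.$$

By Lemma 2(b), $U$ satisfies the same bound. Hence $S^2/U_+\ge(1-o_P(1))\mathcal V_n(w)/(f(0)+\epsilon)$. The cap $M\log^dn$ is of larger order than $\mathcal V_n(w)$, and $\epsilon$ is arbitrary. ∎

## B Proofs for Section 3.2

**Lemma 4.** For $\theta\ge2\sqrt d$ there is a probability measure $\varpi$ on the sphere $|y|=\theta$ with the following property. If $\nu$ is a cubature rule and $h$ is entire with Gaussian decay on every tube of bounded imaginary part, then

$$\Big|\int h\,d\nu-\int h\,dt\Big|\le C\theta^de^{-2\pi\theta}\iint|h(t+\mathrm iy)|\,dt\,\varpi(dy).$$

The constant depends only on $d$.

*Proof.* Test $\nu$ against translates of a nonnegative band-limited function that exceeds one on the unit ball. This shows that $\nu$ gives mass at most $C$ to every unit ball.

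Choose a smooth $\psi$ supported in $[-1,1]^d$ with $\sum_{k\in\mathbb Z^d}\psi(\cdot-k)=1$. Write $h=\sum_kh_k$, where $\widehat h_k(\xi)=\psi(\theta\xi-k)\widehat h(\xi)$. The rule is exact on $h_k$ when $|k|<\theta-\sqrt d$.

For the other $k$, put $y_k=\theta k/|k|$. Shifting the contour gives $h_k=h(\cdot-\mathrm iy_k)*g_k$, where

$$\widehat g_k(\xi)=e^{-2\pi|k|}\,\psi(\theta\xi-k)\,e^{-2\pi\langle k/|k|,\,\theta\xi-k\rangle}.$$

Integration by parts yields $|g_k(t)|\le Ce^{-2\pi|k|}\theta^{-d}(1+|t|/\theta)^{-d-1}$. Every translate of $|g_k|$ therefore has integral at most $Ce^{-2\pi|k|}$, against both $\nu$ and Lebesgue measure. Sum over $k$, and let $\varpi$ put mass proportional to $e^{-2\pi|k|}$ at $-y_k$. ∎

**Proof of Theorem 3.** Fix a small $\epsilon>0$, and then a small $\gamma>0$ with $1/\gamma$ an integer. In this proof, $\Omega^2=(1+\epsilon)\Lambda$ and $\sigma=\log n/\sqrt D$.

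*Step 1: making $w$ entire.* Extend $w$ to a smooth symmetric function that is $2\pi$-periodic in every variable. Expand it as $\sum c_{kl}e_k(x)e_l(x')$, where the $e_k$, $k\in\mathbb Z^d$, are the real products of sines and cosines. The coefficients decay faster than any power.

Keeping only $|k|,|l|\le D^{1/4}$ changes $w$ by $O(n^{-3})$, and so changes $\mathbb P_w$ and $I$ by $o(1)$. We now write $w$ for this truncation. It takes values in $[\kappa,1-\kappa]$ on $\mathcal X^2$ for a fixed $\kappa>0$. Its first two derivatives in $x$ are bounded on the tube $|\mathrm{Im}\,x|\le D^{-1/4}$, uniformly in $n$.

*Step 2: a smooth representation of the labels.* Cut $\mathcal X$ into cubic *regions* $\mathcal U$ of side $\gamma$, with centers $x_{\mathcal U}$. Cut each region into equal cubic *cells* $\mathcal C$ of side $\asymp\Delta$, with centers $x_{\mathcal C}$. Let $\chi=\chi_{\mathcal C}$ be the density of a uniform point of $\mathcal C$ plus an independent $N(0,\sigma^2\mathrm{Id})$ vector. Let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density. For $\mathcal U=\prod_k[\alpha_k,\alpha_k+\gamma]$, define $\Psi:\mathbb R^d\to\mathcal U$ by

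$$\Psi_k(s)=\alpha_k+\int_{-\infty}^{s_k}\big(\mathbf 1_{[\alpha_k,\alpha_k+\gamma]}*\varphi_\sigma\big)(t)\,dt .$$

By the probability integral transform, we obtain a uniform label by choosing a uniform cell, drawing $s$ from $\chi$, and taking $\Psi(s)$.

The functions $\chi$ and $\Psi$ are entire, and

$$|\chi(s+\mathrm iy)|\le e^{|y|^2/2\sigma^2}\chi(s). \tag{8}$$

For $|y|\le\sigma$, the same Gaussian estimate gives $|\Psi(s+\mathrm iy)-\Psi(s)|\le2|y|$. Call the points of $\mathcal U$ at distance at least $\delta=\sigma\log n$ from its boundary the *core*. There, $\Psi(s+\mathrm iy)-\Psi(s)=\mathrm iy+o(|y|)$.

*Step 3: the random blockmodel.* Put $C_0=4(\max_x\|I(x)\|+1)$. Let $I_{\mathcal C}=C_0\mathrm{Id}$ if $\mathcal C$ touches the boundary of its region, and $I_{\mathcal C}=I(x_{\mathcal U})+\epsilon\,\mathrm{Id}$ otherwise. Set

$$A=\frac{\Omega}{2\pi}(DI_{\mathcal C})^{1/2}.$$

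Take $R=D^{1/4}$ and a cubature rule $\nu$ with at most $c_dR^d$ support points in $(0,R)^d$.

Independently for each cell, draw a shift $\zeta$ as the sum of two independent vectors. The first is uniform on $(\epsilon R,(1-\epsilon)R)^d$. The second has a fixed Schwartz density with spectrum in $|\xi|\le1/2$. Define a positive measure $\nu_\zeta$ by

$$\int h\,d\nu_\zeta=\frac1{\det A}\int(h\chi)\big(x_{\mathcal C}+A^{-1}(t-\zeta)\big)\,\nu(dt).$$

The rule is exact on translates of the density of $\zeta$, so

$$\mathbb E\,\nu_\zeta=\chi(s)\,ds. \tag{9}$$

Lemma 4 with $\theta=\log^{3/2}n$, together with (8), shows that $\nu_\zeta$ has mass $1+O(n^{-10})$ for every $\zeta$. In the *modified model*, each vertex of $\mathcal C$ draws $s$ from the normalized $\nu_\zeta$ instead of $\chi$.

Let $\mathcal C^+$ be the $\delta$-neighborhood of $\mathcal C$, so that $|\mathcal C^+|=(1+o(1))|\mathcal C|$. Move the mass of $\nu_\zeta$ outside $\mathcal C^+$ to one point. By (9), this changes the modified model by $o(1)$ in total variation.

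Whp, all the sets $A(\mathcal C^+-x_{\mathcal C})+\zeta$ lie in $(0,R)^d$. The density of $\zeta$ is at most $((1-2\epsilon)R)^{-d}$. Hence the expected number of support points from $(0,R)^d$ in one such set is at most $(1-2\epsilon)^{-d}c_d\det A\,|\mathcal C^+|$. These counts are independent and bounded by $c_d\sqrt M$, and boundary cells are an $o(1)$ fraction of all cells. By Chebyshev's inequality, whp the total number of possible labels is at most

$$\left(\frac{\Omega\sqrt D}{2\pi}\right)^d\left(\frac{c_d}{(1-2\epsilon)^d}\sum_{\mathcal U}|\mathcal U|\sqrt{\det\big(I(x_{\mathcal U})+\epsilon\,\mathrm{Id}\big)}+o(1)\right).$$

For small $\epsilon$ and $\gamma$ this is at most $K$. Conditioning the shifts on this event gives a mixture of the required form.

It remains to compare the modified model, before truncation and conditioning, with $\mathbb P_w$. We modify one region at a time. Their number is fixed, so it suffices to show that each modification costs $o(1)$.

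*Step 4: separating the vertices of one region.* Fix $\mathcal U$, and put $x_0=x_{\mathcal U}$ and $w_0=w(x_0,x_0)$. With $\tilde e_k=e_k/(2+2|k|)$ and correspondingly rescaled coefficients,

$$w(x,x')-w_0=\sum_{k,l}\tilde c_{kl}\Big[\big(\tilde e_k(x)-\tilde e_k(x_0)\big)\tilde e_l(x')+\tilde e_k(x_0)\big(\tilde e_l(x')-\tilde e_l(x_0)\big)\Big].$$

The sum $C_1=2\sum|\tilde c_{kl}|$ is bounded. Select one of the displayed products with probability $|\tilde c_{kl}|/C_1$, and multiply its difference factor by $\mathrm{sign}(\tilde c_{kl})C_1/\kappa$. This produces random entire functions $g_1,g_2$ with

$$w(x,x')=w_0+\kappa\,\mathbb E[g_1(x)g_2(x')].$$

For small $\gamma$, both are bounded by $1/2$ on $\mathcal U$. Their gradients on the tube are bounded independently of $\gamma$.

Generate the edge between vertices $i<j$ of the region as follows. Declare the pair *active* with probability $\rho$. An inactive pair has no edge. For an active pair, draw $(g_1,g_2)$. Give $i$ and $j$ independent signs $\varsigma_{ij},\varsigma_{ji}$ with means $g_1(u_i),g_2(u_j)$. Then insert the edge with probability $w_0+\kappa\varsigma_{ij}\varsigma_{ji}$. This reproduces (1).

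Condition on the cells of all vertices, the labels and edges outside $\mathcal U$, the active pairs and their functions. These have the same law before and after the modification. Let the *record* of a vertex of $\mathcal U$ consist of its signs and its edges to vertices outside $\mathcal U$. The graph is a randomized function of the records, so it suffices to compare their laws. Given the shifts, the records are independent.

Given $s$, a record consists of independent bits with success probabilities $q_e(\Psi(s))$, where each $q_e$ is entire. Whp every vertex has at most $2\gamma^dD$ active pairs. By (9), whp all outside labels are within $o(1)$ of their cells, even in regions already modified. Their empirical measure, normalized by $n$, thus converges weakly to Lebesgue measure on $\mathcal X\setminus\mathcal U$. Taylor's formula now gives whp, for every record, every $x\in\mathcal U$ and every complex vector $v$ with $|v|\le D^{-1/4}$,

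$$\sum_e\frac{|q_e(x+v)-q_e(x)|^2}{q_e(x)(1-q_e(x))}\le D\,v^*\big(I(x_0)+(C\gamma+o(1))\,\mathrm{Id}\big)v. \tag{10}$$

Here $C$ does not depend on $\gamma$. We take $C\gamma\le\epsilon/2$.

*Step 5: one record.* Let $L(s,o)$ be the probability of the outcome $o$ given $s$. Put

$$Q(o)=\int L(s,o)\chi(s)\,ds,\qquad Q_\zeta(o)=\int L(s,o)\,\nu_\zeta(ds).$$

With $x=\Psi(s)$ and $v=\Psi(s+\mathrm iy)-x$, summing one bit at a time gives

$$\sum_o\frac{|L(s+\mathrm iy,o)|^2}{L(s,o)}=\prod_e\left(1+\frac{|q_e(x+v)-q_e(x)|^2}{q_e(x)(1-q_e(x))}\right). \tag{11}$$

Apply Lemma 4 with $\theta=\Omega^2/2\pi$. In the variable $s$, the imaginary shifts satisfy $Dy^\top I_{\mathcal C}\,y=\Omega^2$, so $|y|=o(\sigma)$.

For a boundary cell, (10) bounds (11) by $e^{\Omega^2}$ for all $s$. For any other cell it does so on the core. Off the core, (11) is at most $n^C$, while the mass of $\chi$ is at most $e^{-c\log^2n}$. So the $\chi$-average of (11) is always at most $2e^{\Omega^2}$. Lemma 4, (8) and Cauchy–Schwarz with weight $\chi(s)L(s,o)$ now give, uniformly in $\zeta$,

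$$\sum_o\frac{(Q_\zeta(o)-Q(o))^2}{Q(o)}\le\widetilde O(e^{-2\Omega^2})\cdot e^{\Omega^2}=\widetilde O(e^{-\Omega^2}). \tag{12}$$

*Step 6: all records.* Omitting the normalization of the $\nu_\zeta$ changes the likelihood ratio by a factor $1+o(1)$, so we omit it. For vertex $i$ and independent shifts $\zeta,\zeta'$ of its cell, put

$$k_i=\sum_o\frac{Q_\zeta(o)Q_{\zeta'}(o)}{Q(o)}-1 .$$

By (9), $\mathbb Ek_i=0$. By (12) and the mass estimate, $|k_i|\le k_*$ for some $k_*=\widetilde O(e^{-\Omega^2})$. If cell $\mathcal C$ contains $n_{\mathcal C}$ vertices, the second moment of the likelihood ratio is

$$\prod_{\mathcal C\subset\mathcal U}\mathbb E\prod_{i\in\mathcal C}(1+k_i)\le\prod_{\mathcal C\subset\mathcal U}\big(e^{n_{\mathcal C}k_*}-n_{\mathcal C}k_*\big).$$

We have $\mathbb E\sum n_{\mathcal C}^2=\widetilde O(T)$ and $k_*^2=\widetilde O(T^{-1-\epsilon})$. Hence $k_*^2\sum n_{\mathcal C}^2=o_P(1)$, and the product is $1+o_P(1)$. The first moment is $1+o(1)$. The conditional total variation distance thus tends to zero in probability, and so does its average. ∎

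## C Proofs for Section 3.3

**Proof of Lemma 1.** Choose $c'\in(c,c_d)$ and $R$ with $N(R)\ge c'R^d$. Let $\phi\ge0$ be an even Schwartz function of integral one whose Fourier transform is positive on the open unit ball and zero elsewhere. For example, take $\widehat\phi$ proportional to $\psi*\psi$, where $\psi\ge0$ is smooth, radial and positive exactly on $|\xi|<1/2$.

For a finite positive measure $\nu$, put $F=\nu*\phi$. Let $\bar F(x)$ be the mean of $F$ on the unit ball centered at $x$, and let

$$e(x)=\int|\nabla F(x+t)|^2(1+|t|)^{-d-1}dt .$$

*Claim.* There is $\epsilon_0>0$ such that, for every finitely supported $\nu$, the inequality $e(x)<\epsilon_0\bar F(x)^2$ implies that $\nu$ has at least $N(R)$ support points in $x+(0,R)^d$.

Suppose not. After translating and multiplying by constants, there are measures $\nu_j$ with $\bar F_j(0)=1$, $e_j(0)\to0$, and fewer than $N(R)$ support points in $(0,R)^d$. Poincaré's inequality gives, for all $\ell\ge1$,

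$$\int_{|t|\le\ell}|F_j-1|^2\le C\ell^{2d+3}e_j(0).$$

Since $\phi(0)>0$, it follows that

$$\nu_j\{|t|\le\ell\}\le C\int_{|t|\le\ell+1}F_j\le C\ell^C .$$

A subsequence therefore converges, vaguely and as tempered distributions, to a positive measure $\nu$ with $\nu*\phi=1$. Since $\widehat\phi$ does not vanish on the open unit ball, $\nu$ is a cubature rule. It has fewer than $N(R)$ support points in the open cube, a contradiction. This proves the claim.

Now let $\nu$ be a probability measure on at most $k$ points, and put $\mathcal G=\{e<\epsilon_0\bar F^2\}$. Integrating the number of support points in $x+(0,R)^d$ over $x$ gives $|\mathcal G|\,N(R)\le kR^d$. Hence $|\mathcal G|\le k/c'$.

Fix $a\in(0,1)$. The function $\bar F$ is the convolution of $\nu$ with a fixed probability density. So there is a set $\mathcal A$ with $|\mathcal A|\le C_ak$ and $\int_{\mathcal A}\bar F\ge1-a$. Apply Cauchy–Schwarz on $\mathcal G$ and on $\mathcal A\setminus\mathcal G$. Using $\|\bar F\|_2\le\|F\|_2$ and $\int e=C\|\nabla F\|_2^2$, we obtain

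$$1-a\le\sqrt{k/c'}\,\|F\|_2+C_a'\sqrt k\,\|\nabla F\|_2 .$$

After squaring, Plancherel's identity shows that, for a sufficiently large constant $C''_a$,

$$f(\xi)=\frac{\widehat\phi(\xi)^2}{(1-a)^2}\left(\frac{1+a}{c'}+C_a''|\xi|^2\right)$$

satisfies (2). For small $a$ we have $f(0)\le1/c$. ∎
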